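\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dto}{\xrightarrow{d}}

\title{An Elementary Proof of Asymptotic Normality\\ for the Quantum Wavelet Hurst Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much probability theory is needed to show that a Hurst exponent, estimated from finitely many measurements of one mirrored path, is asymptotically normal? Vidakovic's proof combines the Breuer--Major--Arcones theorem with the Peccati--Tudor theorem on Wiener chaos. We give a proof that uses neither. A single one-dimensional Gaussian integral shows both that the wavelet log-energies are asymptotically normal and that they are asymptotically independent of the whole path. One deterministic comparison with an exactly normal variable then gives the exact-share limit, the studentized limit and the variance mixture. For filters of length $2p$ with $p\ge2$ vanishing moments we obtain the full theorem, with no restriction on the relative sizes of the budgets. For longer filters we obtain it too, except for the studentized limit under budgets of unequal order at finitely many values of $H$. An example shows that the statement can be false there.
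\end{abstract}

\section{Introduction}\label{sec:intro}

Why should the fine-level wavelet energies of a fractional Brownian motion (fBm) fluctuate normally, and independently of the path from which they are computed? The estimator of Vidakovic~\cite{V} needs both properties. It observes the energies through binomial counts whose success probabilities are divided by the squared norm of the path. That norm stays random in the limit, and so do the weights of the generalized least squares (GLS) fit. The main result of that paper, \cite[Theorem~7]{V}, says that the studentized estimator is nevertheless asymptotically standard normal.

The only proof we know is the original one, which treats the two properties separately. Normality comes from arranging the coefficients into a stationary sequence of blocks and applying the theorem of Breuer and Major in the vector form of Arcones~\cite{BM,Arcones}. Independence from finitely many path values comes from the theorem of Peccati and Tudor~\cite{PT}, and a further approximation extends it to the norm. Known results can replace either half. Normality of Gaussian quadratic forms follows from an eigenvalue criterion~\cite{IL,Viitasaari}, and an asymptotically normal sequence in a Wiener chaos of order at least two is asymptotically independent of any fixed square-integrable variable~\cite{Tudor}. That route still has two stages, and the second still rests on chaos theory.

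Our proof has one stage. A linear combination of the normalized energy fluctuations equals $\sum_q\lambda_q(\xi_q^2-1)$, with independent standard normal $\xi_q$ and $\lambda_q=O(N^{-1/2})$. Its joint characteristic function with a linear functional of the path is an explicit product, and both properties can be read off that product. For the estimator, we compare the studentized error with a variable that is exactly standard normal for every $N$, so the weights never have to converge.

The ingredients are classical. Diagonalization with a row-sum bound on the eigenvalues is the method of Istas and Lang~\cite{IL} and Viitasaari~\cite{Viitasaari}, and the decay of filtered covariances is in \cite{IL,Coeurjolly}. Testing a characteristic function against a fixed variable is the criterion for R\'enyi mixing described by Aldous and Eagleson~\cite{AE}. Minimum-distance fits with random limiting weights, and with several rates, are studied in \cite{MS} and \cite{AR}. We prove what we use of these ideas. The outside tools in the main proof are L\'evy's continuity theorem and Skorokhod's representation theorem.

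Writing out the linearization, which is asserted in \cite{V}, reveals one more point. If some levels receive budgets of larger order than the rest, the fit relies on those levels, whereas the identification conditions concern the whole window. In \cite{V} the letter $p$ denotes both half the filter length (Section~3.2) and the number of vanishing moments (Theorem~7), as for the Daubechies and Symmlet filters. For such filters Lemma~\ref{lem:slopes} shows that any two levels identify $H$, so the theorem holds as stated. If longer filters are admitted, an exception is needed (Proposition~\ref{prop:example}). A reader interested only in budgets of a common order can skip both results.

\section{Setting}\label{sec:setting}

We use the model of \cite{V}, with natural logarithms and with levels numbered from the finest, so that our level $k$ is level $J-k$ there.

\paragraph{Record.}
Let $B_H$ be a standard fBm on $[0,1]$. By self-similarity, the records of all lengths can be realized as $B_t=\sigma n^HB_H((t+1)/n)$, $0\le t<n$. The scale cancels from shares and contrasts, so we take $\sigma=1$. The mirrored record $\tilde B=(B_0,\dots,B_{n-1},B_{n-1},\dots,B_0)$ has length $N=2n=2^J$ and is extended periodically. Its normalized squared norm is a Riemann sum, so almost surely
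\begin{equation}\label{eq:S}
S_N=N^{-2H-1}|\tilde B|^2\longrightarrow S=2^{-2H}\int_0^1B_H(x)^2\,dx\in(0,\infty).
\end{equation}
We write $\theta$ for a trial exponent in a compact interval $\Theta\subset(0,1)$ whose interior contains $H$. Under exponent $\theta$, finite sequences $a,a'$ with zero sums satisfy
\begin{equation}\label{eq:cov}
\Cov\Big(\sum_ra_rB_{t_r},\sum_sa'_sB_{t'_s}\Big)=-\frac12\sum_{r,s}a_ra'_s|t_r-t'_s|^{2\theta}.
\end{equation}

\paragraph{Filters.}
Fix a real orthonormal two-channel filter bank of finite length with $p\ge2$ vanishing moments. Its level-$k$ equivalent filter $g_k$ has unit norm and length $\ell_k=(\ell_1-1)(2^k-1)+1$, and it annihilates constant and linear sequences. The squared gains $G_k(\omega)=|\sum_rg_{k,r}e^{ir\omega}|^2$ satisfy
\begin{equation}\label{eq:gain}
G_1=2b,\qquad G_{k+1}(\omega)=2\{1-b(\omega)\}G_k(2\omega),\qquad b(\omega)+b(\omega+\pi)=1,
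\end{equation}
where $b\ge0$ is a cosine polynomial with a zero of order $2p$ at the origin.

\paragraph{Level shares.}
For $1\le k\le K$, with $K$ fixed, put
$$
X_{k,\tau}=\sum_{r=0}^{\ell_k-1}g_{k,r}\tilde B_{\tau+r},\qquad E_k=\sum_{\tau=0}^{N-1}c_k(\tau)X_{k,\tau}^2,\qquad p_k=E_k/|\tilde B|^2 .
$$
For the decimated transform $c_k$ is the indicator of the multiples of $2^k$. For the nondecimated transform, with any fixed number $L\ge K$ of levels, $c_k\equiv2^{-k}$. A coefficient is \emph{interior} if its support lies in one half of $\tilde B$, and is a \emph{fold} coefficient otherwise. Given the path, the measured shares $\hat p_k$ are independent and $M_k\hat p_k$ is binomial$(M_k,p_k)$, with deterministic budgets $M_k=M_k(N)$.

\paragraph{Calibration.}
Let $e_k(\theta)$ and $\Gamma_{kl}(\theta)$ be the exact means and covariances of the energies, and set
$$
u_N(\theta)=\big(\log\{e_k(\theta)/N\}\big)_k,\qquad\Omega_N(\theta)=\Big(\frac{N\,\Gamma_{kl}(\theta)}{e_k(\theta)e_l(\theta)}\Big)_{k,l}.
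$$
By scaling, $|x|^{2\theta}=2\gamma_\theta\int_0^\infty(1-\cos x\omega)\,\omega^{-2\theta-1}d\omega$ for some $\gamma_\theta>0$. Hence an interior coefficient has variance
\begin{equation}\label{eq:v}
v_k(\theta)=-\frac12\sum_{r,s}g_{k,r}g_{k,s}|r-s|^{2\theta}=\gamma_\theta\int_0^\infty G_k(\omega)\,\omega^{-2\theta-1}d\omega>0 .
\end{equation}
We shall see that $u_N$ converges to $u=(\log\{2^{-k}v_k\})_k$ and that $\Omega_N(\theta)$ has a limit $\Omega_\theta$. Let $d=u'(H)$, and let $D$ be a $(K-1)\times K$ matrix with kernel $\mathbb R\one$. The identification conditions of \cite{V} are: (I1) $Du(\theta)\ne Du(H)$ for $\theta\in\Theta\setminus\{H\}$; (I2) $Dd\ne0$; (I3) $D\Omega_HD^\top$ is invertible.

\paragraph{Estimator.}
For a covariance matrix $V$, write $P_V=D^\top(DVD^\top)^{-1}D$, $\langle x,y\rangle_V=x^\top P_Vy$ and $\|x\|_V^2=\langle x,x\rangle_V$. With a consistent pilot $\check H\in\Theta$ and $z=(\log\hat p_k)_k$, define
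$$
\hat V=\frac{\Omega_N(\check H)}N+\diag\Big(\frac{1-\hat p_k}{M_k\hat p_k}\Big),\qquad
\widehat H=\arg\min_{\theta\in\Theta}\|z-u_N(\theta)\|_{\hat V},\qquad
\hat s=\frac1{\|\hat d\|_{\hat V}},
$$
where $\hat d=u_N'(\widehat H)$ and ties are broken by a fixed rule. With exact shares, $\hat p_k=p_k$ and the diagonal term is omitted. The proof shows that these quantities are defined with probability tending to one; otherwise their values are arbitrary.

\section{Asymptotic Distribution}\label{sec:clt}

\subsection{Energies and Estimator}

Parts (a) and (b) below are \cite[Theorem~7]{V}. The independence statement also contains \cite[Lemma~8]{V}.

\begin{theorem}[Limit laws for the mirrored transform]\label{thm:main}
Assume (I1)--(I3), use either transform, and let $N\to\infty$. Statements (a) and (b) hold for every filter of length $2p$ with $p\ge2$ vanishing moments.

\emph{(a) Exact shares.} Let $Z_N=\sqrt N(\log E_k-\log e_k(H))_k$. For every random vector $U$ determined by $B_H$,
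$$
(Z_N,S_N,U)\dto(Z,S,U),\qquad Z\sim N_K(0,\Omega_H)\text{ independent of }(S,U).
$$
Deleting the fold coefficients changes $\log E_k$ by $O_p(N^{-1})$. The exact-share estimator satisfies $\sqrt N(\widehat H-H)\dto N\{0,(d^\top P_{\Omega_H}d)^{-1}\}$.

\emph{(b) Finite shots.} If $M_kp_k\to\infty$ in probability for each $k$, then $(\widehat H-H)/\hat s\dto N(0,1)$. If also $M_kp_k/N\to\kappa_k\in(0,\infty]$ in probability, with $\kappa_k$ possibly random, then
$$
\sqrt N(\widehat H-H)\dto(d^\top P_{\Omega'}d)^{-1/2}\,T,\qquad\Omega'=\Omega_H+\diag(1/\kappa_k),
$$
where $T$ is standard normal and independent of $\Omega'$.

\emph{(c) Longer filters.} For any filter with at least two vanishing moments, (a) and the variance mixture in (b) remain true. The studentized limit remains true if the numbers $\min(M_k,N^{1+2H})$ have a common order. It also holds for all the budgets in (b) if $d_1,\dots,d_K$ are distinct, which is so for all but finitely many $H\in\Theta$.
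\end{theorem}

\begin{proof}
\emph{Moments.} The bounds in this step are uniform in $\theta\in\Theta$. Level $k$ has $2(\ell_k-1)$ fold coefficients. Each is a zero-sum combination of at most $\ell_k$ consecutive entries of $B$, so by \eqref{eq:cov} its variance and the $\theta$-derivative of its variance are bounded. The fold part of $E_k$ is therefore bounded in $L^2$. Since $\sum_\tau c_k(\tau)=2^{-k}N$, we also get
\begin{equation}\label{eq:u}
u_N=u+O(N^{-1}),\qquad u_N'=u'+O(N^{-1}).
\end{equation}

The interior coefficients are the sums $\sum_ra_rB_{t+r}$, $0\le t\le n-\ell_k$, in which $a$ is $g_k$ or its reversal. Their weights in $E_k$ are $c_k(t)$ and $c_k(-\ell_k-t)$, which are fixed periodic functions of $t$. Two such sums at lag $m$ have covariance
$$
\rho_{aa'}(m)=-\frac12\sum_{r,s}a_ra'_s|m+s-r|^{2\theta}=O\{(1+|m|)^{-2}\}.
$$
Indeed, the double sum annihilates cubic polynomials in $s-r$, so for large $|m|$ Taylor's formula leaves $O(|m|^{2\theta-4})$.

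This bound has two consequences. First, the covariance matrix of the interior coefficients has bounded absolute row sums. The fold coefficients are bounded in number and variance, so the vector $X$ of all coefficients of the $K$ levels satisfies
\begin{equation}\label{eq:op}
\Var(x^\top X)\le C|x|^2\quad\text{for all }x .
\end{equation}
Second, $N^{-1}$ times the covariance of two interior energies is a sum over $a,a',m$ of $2\rho_{aa'}(m)^2$ times a factor in $[0,1]$. That factor does not depend on $\theta$, and it converges for each $m$ because the weights are periodic. By Cauchy--Schwarz the folds change $\Gamma_{kl}$ by $O(\sqrt N)$. Dominated convergence now shows that $\Omega_N(\theta)$ converges uniformly, to a continuous limit $\Omega_\theta$.

\emph{Record noise.} Fix $y\in\mathbb R^K$, write $e_k=e_k(H)$, and let $F_N=\sqrt N\sum_ky_k(E_k/e_k-1)$. This is the centred version of $X^\top\Lambda X$ for a diagonal matrix $\Lambda$ with entries $O(N^{-1/2})$. Write $X=Q\xi$, where $\xi$ is an orthonormal basis of the span of the coefficients, rotated so that $Q^\top\Lambda Q$ is diagonal. By \eqref{eq:op}, $Q$ has bounded operator norm. Thus the $\xi_q$ are independent standard normal variables and
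$$
F_N=\sum_q\lambda_q(\xi_q^2-1),\qquad\max_q|\lambda_q|=O(N^{-1/2}),\qquad2\sum_q\lambda_q^2=\Var F_N\to y^\top\Omega_Hy .
$$
Let $\zeta$ be a fixed finite linear combination of values of $B_H$. It equals $\sum_q\beta_q\xi_q$ plus a variable independent of $\xi$, with $\sum_q\beta_q^2\le\Var\zeta$. Applying the Gaussian integral
$$
\E e^{i\lambda\xi_q^2+i\beta\xi_q}=(1-2i\lambda)^{-1/2}\exp\Big\{-\frac{\beta^2}{2(1-2i\lambda)}\Big\}
$$
to each coordinate gives
\begin{equation}\label{eq:key}
\frac{\E e^{i\zeta+iF_N}}{\E e^{i\zeta}}
=\prod_q\frac{e^{-i\lambda_q}}{\sqrt{1-2i\lambda_q}}\exp\Big\{-\frac{i\lambda_q\beta_q^2}{1-2i\lambda_q}\Big\}
=\exp\Big\{-\sum_q\lambda_q^2+O(N^{-1/2})\Big\},
\end{equation}
because the logarithm of the $q$th factor is $-\lambda_q^2+O\{|\lambda_q|(\lambda_q^2+\beta_q^2)\}$. Hence
\begin{equation}\label{eq:mix}
\E\big(Ye^{iF_N}\big)\longrightarrow e^{-y^\top\Omega_Hy/2}\,\E Y
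\end{equation}
for $Y=e^{i\zeta}$. These variables span a dense subspace of the square-integrable functions of $B_H$: a function orthogonal to all of them has integral zero over every cylinder event, by uniqueness of Fourier transforms, and so vanishes. Since $|e^{iF_N}|=1$, \eqref{eq:mix} extends to every square-integrable function $Y$ of $B_H$.

By Chebyshev's inequality $E_k/e_k=1+O_p(N^{-1/2})$. So $y^\top Z_N=F_N+o_p(1)$, and \eqref{eq:mix} holds with $y^\top Z_N$ in place of $F_N$. Taking for $Y$ the complex exponentials of $(S,U)$ and using \eqref{eq:S} proves the joint limit in (a). The claim about the folds follows because their energy is $O_p(1)$ and $e_k\asymp N$.

\emph{Shot noise.} Put $\mu_k=M_ke_k/N^{2H+1}$, a deterministic number of order $M_kN^{-2H}$. Then, in probability,
\begin{equation}\label{eq:mu}
M_kp_k/\mu_k=E_k/(e_kS_N)\longrightarrow1/S .
\end{equation}
Thus $p_k\to0$ in probability, and the hypothesis of (b) says that $\mu_k\to\infty$. Given the path, the variables $\sqrt{M_kp_k}\,(\hat p_k/p_k-1)$ are independent, with characteristic functions
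$$
e^{-is\sqrt{M_kp_k}}\big\{1+p_k(e^{is/\sqrt{M_kp_k}}-1)\big\}^{M_k}=\exp\big\{-s^2/2+O\big(p_k+(M_kp_k)^{-1/2}\big)\big\}.
$$
These tend in probability to the constant $e^{-s^2/2}$. By bounded convergence the variables converge, jointly with $(Z_N,S)$, to a standard normal vector $W$ independent of $(Z,S)$. In particular $\hat p_k/p_k\to1$ in probability. Set $W_{N,k}=\sqrt{\mu_k}\log(\hat p_k/p_k)$ and $\hat S_k=\mu_k(1-\hat p_k)/(M_k\hat p_k)$. By \eqref{eq:mu},
\begin{equation}\label{eq:joint}
(Z_N,W_N,\hat S,\check H)\dto(Z,\sqrt S\,W,S\one,H).
\end{equation}

\emph{Consistency.} From now on exact shares are included as the case $\mu_k=\infty$, in which the shot terms are absent. Up to a multiple of $\one$, the residual $z-u_N(H)$ is the vector $\varepsilon$ below, so $\widehat H$ and $\hat s$ are functions of
$$
\varepsilon_k=\frac{Z_{N,k}}{\sqrt N}+\frac{W_{N,k}}{\sqrt{\mu_k}},\qquad\hat V=\frac{\Omega_N(\check H)}N+\diag\Big(\frac{\hat S_k}{\mu_k}\Big).
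$$
Random vectors that converge in law have copies that converge almost surely (Skorokhod's theorem, \cite[Theorem~6.7]{Billingsley}). We may therefore assume that \eqref{eq:joint} holds almost surely. Substitute the limits to define
$$
\varepsilon^*_k=\frac{Z_k}{\sqrt N}+\frac{\sqrt S\,W_k}{\sqrt{\mu_k}},\qquad V=\frac{\Omega_H}N+\diag\Big(\frac S{\mu_k}\Big),\qquad T_N=\frac{\langle d,\varepsilon^*\rangle_V}{\|d\|_V}.
$$
Given $S$, the vector $\varepsilon^*$ is $N_K(0,V)$, and $P_VVP_V=P_V$. So for every $N$, $T_N$ is exactly standard normal and independent of $S$.

The rest is deterministic. Fix a sample point, on which constants may depend, and put $w_k=\min(N,\mu_k)\to\infty$. By (I3), uniformly over $y\perp\one$, we have $y^\top\hat Vy=\{1+o(1)\}y^\top Vy\asymp\sum_ky_k^2/w_k$. Inversion reverses the order of positive definite matrices, so uniformly in $x$,
\begin{equation}\label{eq:norm}
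\|x\|_{\hat V}^2=\{1+o(1)\}\|x\|_V^2\asymp\min_\alpha\sum_kw_k(x_k-\alpha)^2=\frac{\sum_{k<l}w_kw_l(x_k-x_l)^2}{\sum_kw_k}.
\end{equation}
Here the minimum is $\|x\|^2_{\diag(1/w_k)}$, since taking contrasts is the same as fitting an intercept. Choosing $\alpha=0$ shows that $\|\varepsilon^*\|_V=O(1)$ and $\|\varepsilon-\varepsilon^*\|_V\to0$.

Let $\Delta=u_N(\widehat H)-u_N(H)$. By the definition of $\widehat H$,
\begin{equation}\label{eq:basic}
\|\varepsilon-\Delta\|_{\hat V}\le\|\varepsilon\|_{\hat V},\qquad\text{and hence}\qquad\|\Delta\|_V=O(1).
\end{equation}
Every $w_k$ diverges, so \eqref{eq:norm} forces $D\Delta\to0$. By \eqref{eq:u}, (I1) and compactness, $\widehat H\to H$.

\emph{Linearization.} We need the bound
\begin{equation}\label{eq:dom}
\|x\|_V\le C\,|x|\,\|d\|_V\quad\text{for all }x .
\end{equation}
By \eqref{eq:norm} and (I2), it holds if the $w_k$ have a common order, which is the budget condition in (c) and includes exact shares. If the $d_k$ are distinct, it holds whatever the $w_k$, by termwise comparison in the last sum of \eqref{eq:norm}. Lemma~\ref{lem:slopes} below shows that they are distinct for every $H$ if the filter has length $2p$, and for all but finitely many $H$ otherwise.

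Write $\Delta=(\widehat H-H)\bar d$, where $\bar d$ is the average of $u_N'$ between $H$ and $\widehat H$. Both $\bar d$ and $\hat d$ tend to $d$ by \eqref{eq:u}, so $\|\bar d-d\|_V$ and $\|\hat d-d\|_V$ are $o(\|d\|_V)$ by \eqref{eq:dom}. For large $N$ the minimum is interior, and the first-order condition is $(\widehat H-H)\langle\hat d,\bar d\rangle_{\hat V}=\langle\hat d,\varepsilon\rangle_{\hat V}$. By \eqref{eq:norm}, polarization and Cauchy--Schwarz, the two inner products are $\{1+o(1)\}\|d\|_V^2$ and $\{T_N+o(1)\}\|d\|_V$, with $T_N=O(1)$. Therefore
\begin{equation}\label{eq:lin}
\|d\|_V(\widehat H-H)=T_N+o(1),\qquad\hat s\,\|d\|_V\to1,
\end{equation}
which is the studentized limit.

Finally, suppose that $M_kp_k/N\to\kappa_k$. By \eqref{eq:mu} the deterministic sequence $\mu_k/N$ has a limit $m_k\in(0,\infty]$, and $\kappa_k=m_k/S$. Then $w_k\asymp N$ for all $k$, so \eqref{eq:lin} holds for every filter. Moreover $NV\to\Omega'$, so $\|d\|_V^2/N\to d^\top P_{\Omega'}d$. As $T_N$ is independent of $S$, \eqref{eq:lin} gives the variance mixture. With exact shares $\Omega'=\Omega_H$, which completes (a).
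\end{proof}

The unweighted pilot used in \cite{V} is consistent: the first inequality of \eqref{eq:basic}, with the identity matrix in place of $\hat V$, gives $D\Delta\to0$ because $\varepsilon\to0$. The proof also allows $\hat d$ to be evaluated at the pilot.

\subsection{Slopes of the Calibration}

One deterministic fact remains, and it was used only for budgets of unequal order. Its proof composes two monotone likelihood ratios, in the manner of Karlin~\cite{Karlin}. The monotonicity of theta quotients that enters it is known; see \cite{DRZ} and the references there.

\begin{lemma}[Distinct levels have distinct slopes]\label{lem:slopes}
For any filter and $k\ne l$, the function $u_k'-u_l'$ has finitely many zeros in $\Theta$. For a filter of length $2p$ with $p$ vanishing moments, $u_{k+1}'-u_k'\ge2\log2$ on $(0,1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:v}, $v_k$ is a linear combination of the exponentials $m^{2\theta}$, $1\le m<\ell_k$, in which $(\ell_k-1)^{2\theta}$ has a nonzero coefficient. So the analytic function $\log(v_k/v_l)$ is not constant, which proves the first claim.

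If the length is $2p$, then $b'$ is a trigonometric polynomial of degree $2p-1$ with zeros of order $2p-1$ at $0$ and $\pi$. It can have no others in a period, so $b$ increases on $[0,\pi]$. By \eqref{eq:gain}, \eqref{eq:v} and a change of scale,
$$
u_{k+1}(\theta)-u_k(\theta)=2\theta\log2+\log A(\theta),\qquad
A(\theta)=\frac{\int_0^\infty\{1-b(\omega)\}G_k(2\omega)\,\omega^{-2\theta-1}d\omega}{\int_0^\infty G_k(2\omega)\,\omega^{-2\theta-1}d\omega}.
$$
We show that $A$ is nondecreasing, using twice Chebyshev's association inequality: reweighting a probability law on an interval by an increasing factor cannot raise the mean of a bounded nonincreasing function.

The power $\omega^{-2\theta-1}$ is a constant multiple of $\int_0^\infty e^{-\omega^2/(4t)}t^{-\theta-3/2}dt$. By Poisson summation and Jacobi's triple product \cite[Chapter~21]{WW}, with $q=e^{-t}$,
$$
\psi_t(\omega):=\sum_{r\in\mathbb Z}e^{-(\omega+2\pi r)^2/(4t)}=\sqrt{t/\pi}\,\prod_{m\ge1}(1-q^{2m})(1+2q^{2m-1}\cos\omega+q^{4m-2}).
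$$
Thus $\partial_\omega\log\psi_t=-\sum_m\sin\omega/\{\cosh((2m-1)t)+\cos\omega\}$ increases with $t$ when $0<\omega<\pi$. In other words, $\psi_{t'}/\psi_t$ increases on $(0,\pi)$ for $t'>t$. So the mean $a(t)$ of $1-b$ under the law proportional to $G_k(2\omega)\psi_t(\omega)\,d\omega$ on $(0,\pi)$ is nonincreasing in $t$. Folding the integrals onto $(0,\pi)$ shows that $A(\theta)$ is the mean of $a(t)$ under the law proportional to $t^{-\theta-3/2}\{\int_0^\pi G_k(2\omega)\psi_t(\omega)\,d\omega\}\,dt$. Lowering $\theta$ reweights this law by a positive power of $t$, and so cannot raise $A$.
\end{proof}

For Daubechies and Symmlet filters, the lemma shows that (I1) and (I2) hold for every $K\ge2$ and every $\Theta$. In \cite{V} these conditions are assumed, and checked numerically for the simulated configurations.

\section{Long Filters with Unequal Budgets}\label{sec:example}

This section is not part of the proof of Theorem~\ref{thm:main}. It shows that the exception in part (c) cannot be removed. The mechanism is a loss of first-order identification, familiar from moment estimation~\cite{DH}.

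\begin{proposition}[Failure of the studentized limit]\label{prop:example}
There are an orthonormal filter with two vanishing moments, a choice of $K$, $\Theta$ and $H$ satisfying (I1)--(I3) for the nondecimated transform, and deterministic budgets with every $M_kp_k\to\infty$ in probability, such that
$$
\liminf_{N\to\infty}\Pr\big(|\widehat H-H|/\hat s<\eta\big)\ge\tfrac12\quad\text{for every }\eta>0 .
$$
\end{proposition}

\begin{proof}
\emph{Filter.} Let $b_0$ be the function $b$ of the db2 filter. For an integer $r\ge1$, put
$$
\chi(\omega)=(1-\cos^{2r}\omega)^2,\qquad b=b_0(1-\chi)+(1-b_0)\chi .
$$
Then $0\le b\le1$, $b(\omega)+b(\omega+\pi)=1$ and $b(\omega)\le Cr^2\omega^4$. A nonnegative cosine polynomial is the squared gain of a real finite filter (the Fej\'er--Riesz lemma, \cite[Section~6.1]{Daubechies}). Hence $b$ comes from an orthonormal filter bank with two vanishing moments. Consider
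$$
R(\theta)=\frac{v_2(\theta)}{v_1(\theta)}=\frac{2\int_0^\infty\{1-b(\omega)\}b(2\omega)\,\omega^{-2\theta-1}d\omega}{\int_0^\infty b(\omega)\,\omega^{-2\theta-1}d\omega}.
$$
The sum in \eqref{eq:v} gives $v_k(0+)=\frac12$, so $R(0+)=1$. The inequality $\{1-b(\omega)\}b(2\omega)\ge b(2\omega)-b(\omega)$ gives $R(\frac12)\ge2$.

As $r\to\infty$, $b(x/\sqrt r)\to(1-e^{-x^2})^2$, with the bound $\min(1,Cx^4)$. By dominated convergence, $R(\theta)$ tends to the same ratio with $(1-e^{-\omega^2})^2$ in place of $b(\omega)$. As $\theta\to0$, the numerator of that ratio stays bounded and its denominator diverges. We can therefore fix $\theta_0\in(0,\frac12)$, and then $r$, so that $R(\theta_0)<1$. Then $R$ has a local minimum at some $H\in(0,\frac12)$. The function $\phi=u_2-u_1=\log(R/2)$ is analytic and not constant, so for some even $\nu\ge2$ and all $\theta$ near $H$,
\begin{equation}\label{eq:flat}
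\phi(\theta)-\phi(H)\asymp|\theta-H|^\nu,\qquad|\phi'(\theta)|\asymp|\theta-H|^{\nu-1}.
\end{equation}

\emph{Identification.} Suppose that $d_k=d_1$ for all $k\ge1$. By \eqref{eq:v}, $\log\omega$ would have the same mean under each of the laws proportional to $G_k(\omega)\omega^{-2H-1}d\omega$. For every $K$, it would then have this mean under the normalization of
$$
\sum_{k\le K}2^{-k}G_k(\omega)\,\omega^{-2H-1}d\omega=\Big[1-\prod_{j=0}^{K-1}\{1-b(2^j\omega)\}\Big]\omega^{-2H-1}d\omega .
$$
The bracket lies between $b(2^{K-1}\omega)$ and $1$. So the total mass diverges with $K$, while the mass and the integral of $|\log\omega|$ on each $[\eta,\infty)$ stay bounded. The mean therefore tends to $-\infty$, a contradiction. Fix $K$ with $d_K\ne d_1$. Then (I2) holds, and (I1) holds on a short interval $\Theta$ around $H$.

Let $f(\omega)=\sum_j|\omega+2\pi j|^{-2H-1}$. For filters $a,a'$ of levels $k,l$, the $\rho_{aa'}(m)$ are the Fourier coefficients of a function of modulus $c\sqrt{G_kG_l}\,f$, with $c>0$ depending only on $H$. The nondecimated weights are constant, so by Parseval's identity $\Omega_H$ is a positive multiple of the Gram matrix of the functions $G_kf/v_k(H)$ in $L^2(0,\pi)$. The $G_k$ have distinct degrees, so (I3) holds.

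\emph{Budgets.} Take $M_1=M_2=\lceil N^{1+2H}\rceil$ and $M_k=\lceil N^{2H}\log N\rceil$ for $k\ge3$. Then every $\mu_k\to\infty$, and the proof of Theorem~\ref{thm:main} applies through the consistency step. We keep its notation and its almost sure setting. Here \eqref{eq:norm} reads
$$
\|x\|_V\asymp\sqrt N\,|x_2-x_1|+\sqrt{\log N}\,|Dx| .
$$
Put $\delta=\sqrt N(\Delta_2-\Delta_1)=\sqrt N\{\phi(\widehat H)-\phi(H)\}+o(1)$. By \eqref{eq:basic} and \eqref{eq:flat}, $\delta$ is bounded, $\liminf\delta\ge0$, and $\widehat H-H=O(N^{-1/(2\nu)})$. With $y=N^{-1/2}(0,1,0,\dots,0)^\top$, it follows that $\|y\|_V\asymp1$ and $\|\Delta-\delta y\|_V\to0$. Squaring the first inequality of \eqref{eq:basic} gives
$$
\delta^2\|y\|_V^2\le2\delta\,\langle y,\varepsilon^*\rangle_V+o(1).
$$
Let $I_N$ be the indicator of the event $\langle y,\varepsilon^*\rangle_V\le0$, which has probability $\frac12$. The display shows that $I_N\delta\to0$. By \eqref{eq:u} and \eqref{eq:flat},
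$$
|\widehat H-H|/\hat s=|\widehat H-H|\,\|\hat d\|_{\hat V}=O\big(\sqrt N\,|\widehat H-H|^\nu\big)+o(1)=O(|\delta|)+o(1).
$$
Hence $I_N(\widehat H-H)/\hat s\to0$ almost surely, and the claim follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

Normality and independence have a common cause. By \eqref{eq:op}, no single Gaussian direction contributes more than $O(N^{-1/2})$ to the normalized energies, and a fixed function of the path depends, up to a small error, on finitely many directions. Formula \eqref{eq:key} expresses this directly. It replaces the block construction, the Breuer--Major--Arcones theorem, the Peccati--Tudor theorem and the second approximation of the path norm in \cite{V}. The three limit laws of the estimator are then consequences of the single relation \eqref{eq:lin}. The remaining steps supply facts that \cite{V} uses without proof: convergence of the calibration, consistency, and the validity of the linearization.

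For Daubechies and Symmlet filters, queries may be allocated across levels in any deterministic way that makes every count diverge. With a longer filter, an allocation of unequal order calls for a check that the slopes $d_k$ differ. Bounded counts and amplitude-estimation readout lie outside the theorem of \cite{V}, and we have not treated them.

\end{document}
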